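# Coarsened Wavelet Features for Fast Graph Kernel Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**: Kernel regression on a graph with $N$ nodes and $E$ edges amounts to solving one linear system. Let $K$ be its effective dimension and $\kappa$ the ratio of its largest eigenvalue to the ridge. Low-rank random features need about $K$ passes over the graph, and the usual bound for conjugate gradients is $\sqrt\kappa$ passes. At intermediate bandwidths, both can be powers of $N$.

We give a randomized algorithm that solves the system to high accuracy in $\tilde O(E+\sqrt{EK\kappa})$ arithmetic operations. It covers the diffusion kernel and the regularized Laplacian kernels of fixed integer order, on any weighted graph and any labelled set, provided that all numerical parameters are polynomially bounded. For the diffusion kernel at bounded signal-to-noise ratio, the cost is nearly linear on every such graph, for all bandwidths in $[1,N]$ outside an arbitrarily small fixed fraction on the logarithmic scale. The main tool compresses a $k\times k$ block of a product of Laplacian resolvents to size $\tilde O(k/\epsilon^2)$, in nearly linear time independent of the error $\epsilon$.

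## 1 Introduction

Kernel machines predict unknown values by combining similarities to labelled examples. When the examples are nodes of a graph, the similarities are usually the entries of $\Gamma=h(L)$, where $L$ is the normalized Laplacian and $h$ is a decreasing filter [2]. Given labels $f$ on a node set $S$ and a ridge $\mu>0$, kernel ridge regression solves
$$(\Gamma_{SS}+\mu I)\,z=f \tag{1}$$
and predicts $\Gamma_{:,S}\,z$. This is also the posterior mean of a Gaussian process with covariance $\Gamma$ and noise variance $\mu$. Two numbers govern the cost of (1):
$$K:=1+\operatorname{tr}\big[\Gamma_{SS}(\Gamma_{SS}+\mu I)^{-1}\big],\qquad \kappa:=1+\|\Gamma_{SS}\|/\mu .$$

Random features exploit a small $K$. De Bassompierre, Delvenne and Jacques [1] build low-rank node embeddings by filtering one random signal per dimension, so rank $K$ costs at least $K$ passes over the edges. Conjugate gradients exploit a small $\kappa$, and use $\tilde O(\sqrt\kappa)$ products with $\Gamma$.

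These two regimes leave a gap. Take $\Gamma=\exp(-\sigma^2L)$ on the two-dimensional torus, with $1\le\sigma\le\sqrt N$ and with $\mu$ equal to the prior variance of a node. Depending on $S$, the dimension $K$ can reach about $N/\sigma^2$ and $\kappa$ can reach about $\sigma^2$. At $\sigma=N^{1/3}$, both cost bounds are about $N^{4/3}$. The product $K\kappa$, however, is $\tilde O(N)$ at every bandwidth.

We show that a small product is enough. Our features are $\tilde O(K)$ low-pass wavelets with random centres, evaluated at $\tilde O(K)$ labelled nodes. This small matrix is never formed. It is applied through randomly coarsened copies of the graph, and most iterations use only very small copies.

*Contributions:* We assume throughout that the weights, bandwidth and inverse ridge are polynomially bounded.

- We solve (1) in $\tilde O(E+\sqrt{EK\kappa})$ operations for diffusion kernels and for regularized Laplacian kernels of fixed integer order. For other log-convex filters, the same bound holds with $\tilde O(1)$ additional products with $\Gamma$ (Theorem 4). No spectral gap, geometry or random choice of labels is needed.
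- At bounded signal-to-noise ratio, diffusion kernel regression takes nearly linear time on every graph for most bandwidths (Corollary 5). For all bandwidths it takes $\tilde O(N^{5/4})$ operations when $E=O(N)$ (Corollary 6).
- A polynomial improvement of the term $\sqrt{EK\kappa}$ would improve on accelerated coordinate descent for general sparse ridge regression (Proposition 7).

The results are theoretical. The logarithmic factors are large, and we report no experiments.

## 2 Related work

Spectral features [1] build on graph wavelets [3] and cost $O(MEK+NK^2)$ at rank $K$ and polynomial degree $M$. Random walk features [4] are better suited to spatially localized kernels. Nyström preconditioning [5] solves (1) with $\tilde O(K)$ kernel products. Conjugate gradients also converge in $\tilde O((\operatorname{tr}\Gamma/\mu)^{1/3})$ iterations, by the argument of [6]. To our knowledge, the resulting $\tilde O(EN^{1/3})$ was the best bound for diffusion kernels on general graphs at bounded signal-to-noise ratio. The first-order kernel $(I+\sigma^2L)^{-1}$ is special, since it reduces directly to Laplacian solvers [7, 8].

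Our outer algorithm uses known ideas: leverage score sampling [9], a decreasing sequence of ridges [10], sketching a matrix on both sides [11], and recursive Chebyshev iteration [7].

The closest earlier work is the spectral subspace sparsification of Li and Schild [12]. They remove edges under the guidance of random spanning trees, and they form batches of edges using the localization of electrical flows [13]. We use both ideas. Their error is relative to the electrical energy of the test vectors. For the point sources needed here, this energy can exceed the norm of the target matrix by a power of $N$. Our new ingredient, Lemma 11, removes the dependence on that energy. Sparsifiers of random walk polynomials [14] keep all $N$ nodes and take time growing with the accuracy, so they cannot play this role.

## 3 Mathematical tools

*3.A. Graphs and kernels:* The graph is undirected, with $N\ge3$ nodes, weight matrix $W$ and degree matrix $D$. Loops are allowed, and $L=I-D^{-1/2}WD^{-1/2}$.

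**Assumption 1.** *Fix a constant $c\ge2$. No node is isolated, the nonzero weights lie in $[N^{-c},N^c]$, and $N^{-c}\le\mu\le1$. The filter is $h=e^{-\psi}$, where $\psi$ is differentiable, concave and nondecreasing on $[0,2]$, with $\psi(0)=0$ and $\psi'(0)\le N^c$. Both $\psi$ and $\psi'$ can be evaluated at unit cost.*

We call $\exp(-\sigma^2L)$ and $(I+\sigma^2L)^{-d}$, with $d$ a fixed positive integer, the *standard kernels*. Their filters have the required form.

*3.B. Grounded networks:* A *network* is a connected loopless multigraph with conductances $w_e>0$ and a distinguished node, the ground. Vectors are indexed by the other nodes and vanish at the ground. For $e=(v,v')$ put $b_e=\sqrt{w_e}(\delta_v-\delta_{v'})$, and define
$$A=\sum_e b_eb_e^\top,\qquad G=A^{-1},\qquad \Pi_{ef}=b_e^\top Gb_f .$$
The entries of the Green matrix $G$ are nonnegative and at most the total resistance $\sum_e1/w_e$. The matrix $\Pi$ is an orthogonal projection whose trace is the number of non-ground nodes.

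A *random spanning tree* has probability proportional to the product of its conductances. The normalizing constant is $\det A$, and the tree contains $e$ with probability $\Pi_{ee}$.

A non-ground node of degree at most two can be *eliminated*. We remove it if it is a leaf, and otherwise merge its two edges in series, discarding any loop. This leaves $G$ unchanged on the remaining nodes.

*3.C. Cost model:* We count real arithmetic operations. The notation $\tilde O$ hides powers of $\log N$, and "with high probability" means with failure probability at most any prescribed inverse power of $N$. A positive number is *moderate* if it and its inverse are $N^{O(1)}$. The relation $\le$ is entrywise and $\preceq$ is the semidefinite order. We use three standard facts.

1. For a network with $m$ edges, one can build in time $\tilde O(m)$, with high probability, a symmetric linear operator that approximates $G$ to relative error $e^{-\operatorname{polylog}N}$ and costs $\tilde O(m)$ per product [7, 8].
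2. All row $\ell_2$ norms of a matrix can be estimated to any fixed relative error from $O(\log N)$ products with Gaussian vectors, with high probability [15]. The same holds for row $\ell_1$ norms with Cauchy vectors [16].
3. Given a preconditioner with relative condition number $\chi$, Chebyshev iteration reaches error $\epsilon$ in $O(\sqrt\chi\log(2/\epsilon))$ steps. The result is again a symmetric linear operator [7].

All magnitudes and thresholds below are bounded by $e^{\pm\operatorname{polylog}N}$. The error in fact 1 can therefore be made negligible, and we omit it. A product with a standard kernel costs $\tilde O(E)$; see [17] for the exponential.

## 4 Proposed Method

The method has three parts, summarized in Alg. 1. We first replace the kernel by one with nonnegative features. We then sample the feature matrix down to a small core. Finally, we approximate the core at a sequence of accuracies.

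*4.A. [Part 1] Nonnegative wavelet features:* Only a preconditioner is needed, so we may change $h+\mu$ by logarithmic factors.

**Lemma 1.** *Under Assumption 1, one can compute integers $p,R=O(\log^2N)$ and moderate numbers $\gamma_a,t_a$ such that $\tilde h(\lambda)=\sum_{a=1}^R\gamma_a(1+t_a\lambda)^{-2p}$ satisfies, on $[0,2]$,*
$$h\le e^3\tilde h+\mu/N,\qquad \tilde h\le eR\,(h+\mu/N). \tag{2}$$

*Proof.* Put $J=\log(N/\mu)$ and $p=\lceil J^2\rceil$. Consider the $O(\log^2N)$ distinct points $\zeta_a=\min\{2,N^{-c}(1+1/J)^{a}\}$, $a\ge0$. Let $\psi_a\ge\psi$ be the tangent to $\psi$ at $\zeta_a$. Set
$$\gamma_a=e^{-\psi_a(0)}\le1,\qquad t_a=\frac{1+\psi'(\zeta_a)}{2p},$$
and discard the terms with $\gamma_a<e^{-J-1}$.

The first inequality is clear when $\psi(\lambda)>J$. Otherwise, take the smallest $\zeta_a\ge\lambda$. Then $\psi_a(\lambda)\le\psi(\zeta_a)\le\psi(\lambda)+1$, by the bound on $\psi'(0)$ if $a=0$ and by concavity if $a>0$. This term was not discarded, and it is at least $\gamma_ae^{-2pt_a\lambda}\ge e^{-3}h(\lambda)$.

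For $0\le x\le J$ we have $(1+x/2p)^{-2p}\le e^{-x+x^2/4p}\le e^{1-x}$. For $x>J$ the left side is at most $e^{1-J}$. Taking $x=2pt_a\lambda$ bounds each term by $e(h(\lambda)+\mu/N)$. ∎

Define the feature matrix
$$F=\mu^{-1/2}\Big[\sqrt{\gamma_a}\,\big((I+t_aL)^{-p}\big)_{S,:}\Big]_{a=1}^R ,$$
with the blocks side by side. Its columns are low-pass wavelets restricted to $S$. We have
$$(I+tL)^{-1}=D^{1/2}\big(D+t(D-W)\big)^{-1}D^{1/2}. \tag{3}$$
The middle factor is a Green matrix: multiply the edge weights by $t$, and join each node to the ground with conductance equal to its degree. Products with $F$ and $F^\top$ thus cost $\tilde O(E)$.

By (2), $\mu(I+FF^\top)$ preconditions (1) with relative condition number $O(R)$. Moreover, $FF^\top\preceq eR(\Gamma_{SS}/\mu+I/N)$. The function $\varphi(x)=x/(1+x)$ is increasing and concave with $\varphi(0)=0$, so
$$K_F:=1+\operatorname{tr}\varphi(FF^\top)=O(RK),\qquad \kappa_F:=1+\|F\|^2=O(R\kappa). \tag{4}$$

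*4.B. [Part 2] Sampling labels and wavelets:* The identity
$$(I+FF^\top)^{-1}=I-F(I+F^\top F)^{-1}F^\top \tag{5}$$
lets us pass freely between a matrix and its transpose. The next lemma is a form of the argument in [10].

**Lemma 2.** *Let $F$ be any matrix whose products, and those of $F^\top$, cost $\tilde O(E)$. Define $K_F,\kappa_F$ as in (4), and suppose $\kappa_F$ is moderate. With high probability, solving a system in $I+F^\top F$ reduces to $\tilde O(E)$ operations and $\tilde O(1)$ systems in matrices $I+F_1^\top F_1$. Each $F_1$ consists of $\tilde O(K_F)$ rows of $F$ multiplied by moderate factors, and $\kappa_{F_1}\le2\kappa_F$.*

*Proof.* Let $Q_\tau=I+F^\top F/\tau$, and let $\tau$ decrease through powers of two from a moderate upper bound on $\kappa_F$ down to $1$. The first matrix has condition number at most two.

For a row $f_i^\top$ of $F$, put $\ell_i(\tau)=f_i^\top Q_\tau^{-1}f_i/\tau$. These scores sum to at most $K_F$, and $\ell_i(\tau)\le2\ell_i(2\tau)$. They are the squared row norms of $\tau^{-1/2}FQ_\tau^{-1}[\,I,\ \tau^{-1/2}F^\top]$. A solver for $Q_{2\tau}$ therefore gives overestimates $\hat\ell_i\ge\ell_i(\tau)$ with sum $O(K_F)$.

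If $F$ has $n$ rows, keep row $i$ with probability $q_i=\min\{1,C\hat\ell_i\log N+1/n\}$ and multiply it by $(\tau q_i)^{-1/2}$. The matrix Chernoff bound for leverage sampling [9] gives
$$\tfrac12Q_\tau\preceq I+F_1^\top F_1\preceq\tfrac32Q_\tau .$$
Preconditioned iteration now solves $Q_\tau$, and we continue with $\tau/2$. ∎

We apply Lemma 2 to $F$, and then to each $F_1^\top$, whose rank is $\tilde O(K)$. It remains to solve $\tilde O(1)$ systems in matrices $I+BB^\top$. Each *core* $B$ is a positively rescaled submatrix of $F$, with at most $k=\tilde O(K)$ rows and columns and with $\|B\|^2=\tilde O(\kappa)$.

*4.C. [Part 3] Coarsening:* A product with the core still passes through the whole graph. To reduce this cost, call a *cascade* of depth $p$ a product
$$B=M_0G_1M_1G_2\cdots G_pM_p, \tag{6}$$
where the $G_j$ are Green matrices of networks and the *couplings* $M_j$ are entrywise nonnegative. Its *size* is the total number of edges and nonzero coupling entries. By (3), a core consists of at most $R$ cascades side by side, each of size $\tilde O(E)$.

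**Proposition 3.** *Let $B$ be a cascade of depth $p=\tilde O(1)$ and size $m_0$, with at most $k$ rows and columns. Let $b\ge\|B\|$ be given. Suppose that $b$, $k$, $m_0$, the conductances and the nonzero coupling entries are moderate. For any $\epsilon\in(0,1)$, one can compute in $\tilde O(m_0+k)$ operations a cascade $B'$ of depth $p$ such that, with high probability,*
$$\operatorname{size}(B')=\tilde O(k/\epsilon^2),\qquad \|B'-B\|\le\epsilon b .$$

The construction time does not depend on $\epsilon$, which we will take polynomially small. The proof is in Appendix A.

> **Algorithm 1: Regression with coarsened wavelet features**
>
> **Input:** graph, filter $h$, labels $f$ on $S$, ridge $\mu$. **Output:** a solution of (1).
>
> *Part 1: Features*
> 1. Define $F$ implicitly from Lemma 1. Precondition (1) with $\mu(I+FF^\top)$.
>
> *Part 2: Sampling*
>
> 2. Sample rows, then columns, by Lemma 2. This reduces each solve to solves with $I+BB^\top$.
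>
> *Part 3: Coarsening*
>
> 3. For each core $B$, build approximations at geometrically increasing errors by Proposition 3.
> 4. Solve with $I+BB^\top$ by recursive Chebyshev iteration over these approximations.

*4.D. Complexity analysis:* We can now state the main result.

**Theorem 4.** *Under Assumption 1, for every set $S$ and every $f\in\mathbb R^S$, Alg. 1 returns with high probability a vector $\tilde z$ with $\|\tilde z-z\|\le N^{-c}\|f\|$. It uses*
$$\tilde O\big(E+\sqrt{EK\kappa}\big)$$
*operations and $\tilde O(1)$ products with $\Gamma$. For the standard kernels, this bound includes the cost of those products.*

*Proof.* By Secs. 4.A and 4.B, it suffices to solve a system in $I+BB^\top$ for one core. The power method gives a number $\kappa'$ with $1+\|B\|^2\le\kappa'=\tilde O(\kappa)$. For a constant $r\ge2$ chosen below, put
$$\tau_j=r^{2j}\max\{1,k\kappa'/E\},$$
and let $j_*$ be the first index with $\tau_{j_*}\ge4\kappa'$.

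For $j<j_*$, apply Proposition 3 to each cascade of $B$, with $b=\sqrt{\kappa'}$ and $\epsilon=\sqrt{\tau_j/\kappa'}/(2R)$. Call the result $B_j$, and set $B_{j_*}=0$. At every level, $\|B_j-B\|\le\sqrt{\tau_j}/2$. By the triangle inequality, $Q_j:=\tau_jI+B_jB_j^\top$ satisfies
$$\tfrac14(\tau_jI+BB^\top)\preceq Q_j\preceq\tfrac94(\tau_jI+BB^\top). \tag{7}$$
For $j<j_*$, a product with $Q_j$ costs $\tilde O(k\kappa'/\tau_j)=\tilde O(Er^{-2j})$. Inverting $Q_{j_*}$ costs $O(k)$, which is also $\tilde O(Er^{-2j_*})$.

By (7), $Q_j$ and $Q_{j+1}$ have relative condition number at most $81r^2$. Suppose we have a symmetric operator between $\frac12Q_{j+1}^{-1}$ and $\frac32Q_{j+1}^{-1}$, of cost $T_{j+1}$. Then $C_0r$ Chebyshev steps give such an operator for $Q_j$, where $C_0\ge1$ is an absolute constant. Hence
$$T_j\le C_0r\big(\tilde O(Er^{-2j})+T_{j+1}\big).$$
With $r=2C_0$ we have $(C_0r)^jr^{-2j}=2^{-j}$, so $T_0=\tilde O(E)$. Building all $O(\log N)$ levels also costs $\tilde O(E)$.

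Finally, $Q_0$ preconditions $I+BB^\top$ with relative condition number $O(\tau_0)$. The solve takes $\tilde O(\sqrt{\tau_0})$ steps of cost $\tilde O(E)$, which totals $\tilde O(E+\sqrt{EK\kappa})$. ∎

## 5 Consequences

*5.A. Dependence on the bandwidth:* Define the signal-to-noise ratio as the mean prior variance divided by the noise variance,
$$\mathsf{snr}:=\frac{\operatorname{tr}\Gamma}{N\mu}.$$
For the diffusion kernel, put $\theta(\sigma)=\operatorname{tr}\exp(-\sigma^2L)$, $\ell=c\log N$ and $\omega(\sigma)=\theta(\sigma/\sqrt\ell)/\theta(\sigma)\ge1$.

**Corollary 5.** *Under Assumption 1, diffusion kernel regression costs $\tilde O\big(E+\sqrt{EN\,\mathsf{snr}\,\omega(\sigma)}\big)$.*

*For each graph and each fixed $\delta\in(0,1)$, we have $\omega(\sigma)\le\ell^{1/\delta}$ outside at most a fraction $\delta$ of $[1,N]$, measured by $d\sigma/\sigma$. At all other bandwidths in $[1,N]$, the cost is $\tilde O(E)$ for every labelled set whenever $\mathsf{snr}=\tilde O(E/N)$. The exponent of the logarithm depends on $\delta$.*

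*Proof.* Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $L$. Interlacing and $\varphi(x)\le x^{1/\ell}$ give
$$K\le1+\sum_j\big(e^{-\sigma^2\lambda_j}/\mu\big)^{1/\ell}\le1+e\,\theta(\sigma/\sqrt\ell)\le4\,\theta(\sigma/\sqrt\ell).$$
Also $\kappa\le2/\mu=2N\,\mathsf{snr}/\theta(\sigma)$. So $K\kappa\le8N\,\mathsf{snr}\,\omega(\sigma)$, and Theorem 4 applies.

Since $1\le\theta\le N$,
$$\int_1^N\log\omega\,\frac{d\sigma}{\sigma}=\int_{1/\sqrt\ell}^{1}\log\theta\,\frac{d\sigma}{\sigma}-\int_{N/\sqrt\ell}^{N}\log\theta\,\frac{d\sigma}{\sigma}\le\tfrac12\log\ell\,\log N .$$
Markov's inequality bounds the exceptional set. ∎

Suppose that $\theta(\sigma/s)\le Cs^{\nu}\theta(\sigma)$ for all $s\ge1$ and all $\sigma$, with constants $C,\nu$, as on tori of fixed dimension. Then $\omega=\tilde O(1)$ at *every* bandwidth. On an expander, by contrast, the useful bandwidths occupy a short interval and may be exceptional. The next bound has no exceptions.

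**Corollary 6.** *Under Assumption 1, regression with a standard kernel costs $\tilde O\big(E+E^{3/4}\sqrt{N\,\mathsf{snr}}\big)$.*

*Proof.* Put $\tau=\max\{1,N\,\mathsf{snr}/\sqrt E\}$. At ridge $\tau\mu$, both $K$ and $\kappa$ are at most $1+\sqrt E$, so Theorem 4 solves that system in $\tilde O(E)$ operations. (If $\tau\mu>1$, its condition number is at most two and plain iteration suffices.) Using it to precondition (1) takes $\tilde O(\sqrt\tau)$ steps. ∎

*5.B. Dependence on $K$ and $\kappa$:* General sparse systems embed into (1), in the spirit of the reductions in [18].

**Proposition 7.** *Let $C\in[-1,1]^{k\times k}$ be supported on an $s$-regular bipartite graph, and let $1\le\rho\le k^{O(1)}$. In $O(ks)$ operations one can build a diffusion kernel problem that satisfies Assumption 1 and has $E=O(ks)$, $K=O(k)$ and $\kappa=O(s\rho)$. On an explicit invariant subspace, $I+\Gamma_{SS}/\mu$ is spectrally within constant factors of $I+\rho\,CC^\top/s$.*

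*Proof.* Let $\Sigma$ be the $0/1$ matrix of the bipartite graph, and put $m=2+2\log(s\rho)$. Create two labelled nodes $i^\pm$ per row and two unlabelled nodes $j^\pm$ per column. When $\Sigma_{ij}=1$, join copies of equal sign with weight $2+C_{ij}$, and copies of opposite sign with weight $2-C_{ij}$. Add loops so that the unlabelled nodes have degree $4sm$. Set $\sigma^2=m$ and $\mu=1/(ms\rho)$, so that $e^{-m}\le\mu$.

Split vectors into their even and odd parts under the exchange of signs. Singular value decompositions then reduce $L$ to blocks
$$\begin{pmatrix}1&-\varsigma/\sqrt m\\-\varsigma/\sqrt m&1/m\end{pmatrix},$$
where $\varsigma\in[0,1]$ is a singular value of $\Sigma/s$ in the even part and of $C/2s$ in the odd part. One eigenvalue of the block is at least $1$. The other, $\lambda$, lies in $[0,1/m]$ and has eigenvector $\big(\varsigma/(\sqrt m(1-\lambda)),\,1\big)$.

The corresponding eigenvalue of $\Gamma_{SS}$ therefore lies between $\varsigma^2/(3em)$ and $4\varsigma^2/m+e^{-m}$. That of $I+\Gamma_{SS}/\mu$ is $\Theta(1+s\rho\varsigma^2)$, which proves the claims. ∎

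On these instances Theorem 4 gives $\tilde O(ks\sqrt\rho)$, which is the cost of accelerated coordinate descent [19] for $I+\rho\,CC^\top/s$. A polynomial saving in our second term would carry over to all such systems. This is a reduction, not an unconditional lower bound.

## 6 Conclusion

Under Assumption 1, regression with the standard graph kernels takes nearly linear time whenever $K\kappa=\tilde O(E)$, even if both factors are powers of $N$. For diffusion kernels at bounded signal-to-noise ratio, this covers most bandwidths on every graph. We have not proved a nearly linear bound for the remaining bandwidths, nor for regularized Laplacian kernels under a signal-to-noise bound alone. Filters that are not log-convex also remain open, because the coarsening relies on nonnegative features.

## A Proof of Proposition 3

We first recall three published results.

**Lemma 8** ([20], Corollary 1.3). *Let $\Delta_j$ be martingale differences with at most $k$ rows and columns. Suppose that, almost surely, $\|\Delta_j\|\le r$ and both $\sum_j\mathbb E_{j-1}\Delta_j\Delta_j^\top$ and $\sum_j\mathbb E_{j-1}\Delta_j^\top\Delta_j$ have norm at most $v$. Then*
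$$\Pr\Big(\Big\|\sum_j\Delta_j\Big\|\ge t\Big)\le2k\exp\Big(-\frac{t^2/2}{v+rt/3}\Big).$$

**Lemma 9** ([13], Theorem 1.5). *In a network with $n$ nodes, the matrix with entries $|\Pi_{ef}|$ has spectral norm $O(\log^2n)$.*

**Lemma 10** ([21], Theorem 2). *In a network with $m$ edges, a random spanning tree can be sampled within total variation distance $\gamma$ in time $O(m\log m\log(m/\gamma))$.*

We take $\gamma$ to be a small inverse power of $N$ and treat the sampled trees as exact.

The next lemma is the key estimate. It bounds the sensitivity of a nonnegative matrix $X^\top GY$ to the edges of the network, with no bound on the energies $X^\top GX$ and $Y^\top GY$.

**Lemma 11.** *Let $B=X^\top GY$ with $X,Y\ge0$. Let the vectors $\alpha,\beta\ge\mathbf1$ satisfy*
$$B\beta\le4\alpha,\qquad B^\top\alpha\le4\beta, \tag{8}$$
*and let $\eta>0$ satisfy $\eta X^\top\mathbf1\le\mathbf1$ and $\eta Y^\top\mathbf1\le\mathbf1$. Put $u=GX\alpha$ and $u'=GY\beta$, and write $u_e,u'_e$ for their maxima over the endpoints of $e$. Let $a,a'>0$, and let $\mathcal C$ be a set of edges on which*
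$$a\le\eta+u_e\le4a,\qquad a'\le\eta+u'_e\le4a'. \tag{9}$$
*Then the vectors $x_e=\sqrt{a'/a}\,X^\top Gb_e$ and $y_e=\sqrt{a/a'}\,Y^\top Gb_e$ satisfy*
$$\sum_{e\in\mathcal C}x_ex_e^\top\preceq180\,I,\qquad\sum_{e\in\mathcal C}y_ey_e^\top\preceq180\,I .$$

*Proof.* By symmetry it suffices to prove the first bound.

Subdivide each $e\in\mathcal C$ into three edges of conductance $3w_e$. Let $\Omega$ be the set of new nodes, and extend $X$ and $Y$ by zero rows. We keep the notation $G$ for the new Green matrix. The columns of $GX$ and $GY$ keep their old values and are affine along each subdivided edge. Therefore
$$u\le4a\quad\text{and}\quad\eta+u'\ge a'/3\quad\text{on }\Omega. \tag{10}$$
If $b_e^*$ denotes the incidence vector of the middle edge, then $X^\top Gb_e=\sqrt3\,X^\top Gb_e^*$.

Fix a unit vector $\xi\in\mathbb R^{\mathcal C}$, and put $\phi=\sum_e\xi_eb_e^*$ and $g=G\phi$. The vector $\phi$ is supported on $\Omega$. Also $\phi^\top G\phi\le1$, because the matrix $\Pi$ of the subdivided network is a projection. It suffices to show that $\|X^\top g\|^2\le60a/a'$.

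Let $H=G_{:,\Omega}G_{\Omega\Omega}^{-1}$ be the harmonic extension from $\Omega$, so that $g=Hg_\Omega$. The maximum principle gives $H\ge0$ and $H\mathbf1\le\mathbf1$. It also gives $Hu'_\Omega\le u'$, since $u'$ is the potential of a nonnegative source. With (10), this yields $H\mathbf1\le\frac3{a'}(\eta\mathbf1+u')$. Since $X^\top u'=B\beta$, we get
$$X^\top H\mathbf1\le\frac3{a'}\big(\eta X^\top\mathbf1+B\beta\big)\le\frac{15}{a'}\,\alpha .$$

Apply the Cauchy–Schwarz inequality to each row of the nonnegative matrix $X^\top H$. With $\nu:=H^\top X\alpha\ge0$, we obtain
$$\|X^\top g\|^2\le\sum_i(X^\top H\mathbf1)_i\sum_{v\in\Omega}(X^\top H)_{iv}\,g_v^2\le\frac{15}{a'}\sum_{v\in\Omega}\nu_vg_v^2 .$$
Now $G_{\Omega\Omega}\nu=u_\Omega\le4a\mathbf1$. The nonnegative matrix $G_{\Omega\Omega}\operatorname{diag}(\nu)$ thus has row sums, and hence spectral radius, at most $4a$. Equivalently,
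$$G_{\Omega\Omega}\operatorname{diag}(\nu)\,G_{\Omega\Omega}\preceq4a\,G_{\Omega\Omega}.$$
Since $g_\Omega=G_{\Omega\Omega}\phi_\Omega$, this gives $\sum_v\nu_vg_v^2\le4a\,\phi^\top G\phi\le4a$. ∎

We remove edges with a variant of the step in [12]. To *halve* an edge set $Z$, draw a random spanning tree $\mathcal T$. Delete each edge of $Z\setminus\mathcal T$ independently with probability $1/2$, and double the conductance of every remaining edge of $Z$. The network stays connected because $\mathcal T$ survives.

**Lemma 12.** *In the setting of Lemma 11, let $B$ have at most $N^{O(1)}$ rows and columns. Let $Z\subseteq\mathcal C$ and $\delta\le1$ be such that, for all $e\in Z$,*
$$\Pi_{ee}\le0.95,\qquad\sum_{f\in Z\setminus\{e\}}|\Pi_{ef}|\le\tfrac1{80},\qquad\|x_e\|,\|y_e\|\le\delta. \tag{11}$$
*Then halving $Z$ deletes each of its edges with probability at least $1/40$. With high probability, it changes $B$ by $O(\delta\log N)$ in spectral norm.*

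*Proof.* The deletion probability is $(1-\Pi_{ee})/2\ge1/40$.

Number the edges of $Z$. Set $s_j=-1$ if edge $j$ is deleted and $s_j=1$ otherwise, and let $A_j=A+\sum_{i\le j}s_ib_ib_i^\top$. Write $w(\mathcal T)$ for the product of the conductances in $\mathcal T$. The joint probability of $\mathcal T$ and $s_1,\dots,s_j$ is
$$2^{-j}\,\frac{w(\mathcal T)}{\det A}\prod_{i\le j,\ i\in\mathcal T}(1+s_i).$$
Summing over $\mathcal T$ gives $2^{-j}\det A_j/\det A$, by the matrix-tree theorem. Put $z_j=A_{j-1}^{-1}b_j$ and $\pi_j=b_j^\top z_j$. Given the earlier signs, $s_j=\pm1$ thus has probability $(1\pm\pi_j)/2$.

From $A_{j-1}z_j=b_j$ we get $z_j=\sum_iT_{ij}Gb_i$, where $T$ is unit upper triangular and $T_{ij}=-s_ib_i^\top z_j$ for $i<j$. Substituting the first formula into the second gives
$$(1+s_i\Pi_{ii})\,T_{ij}=-s_i\sum_{l\ne i}\Pi_{il}T_{lj}\qquad(i<j).$$
Let $P$ have entries $20|\Pi_{il}|$ off the diagonal and zeros on it. By (11), $P$ is symmetric with row sums at most $1/4$, and $|T|\le I+P|T|$. Hence $|T|\le\sum_{n\ge0}P^n$. The spectral norm of $T$ and the $\ell_1$ norms of its columns are therefore at most $4/3$. In particular, $\pi_j\le0.95+\frac1{80}\cdot\frac43<0.97$.

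By the Sherman–Morrison formula, step $j$ changes $B$ by
$$\Delta_j=-\frac{s_j}{1+s_j\pi_j}\,\hat x_j\hat y_j^\top,\qquad\hat x_j=\sum_iT_{ij}x_i,\quad\hat y_j=\sum_iT_{ij}y_i .$$
The vectors $\hat x_j,\hat y_j$ depend only on the earlier signs. The scalar factor is bounded by $34$ and has conditional mean zero, so the $\Delta_j$ are martingale differences.

The bounds on $T$ give $\|\hat x_j\|,\|\hat y_j\|\le4\delta/3$. With Lemma 11, they also give $\sum_j\hat x_j\hat x_j^\top\preceq320I$ and $\sum_j\hat y_j\hat y_j^\top\preceq320I$. Lemma 8 now applies with $r,v=O(\delta^2)$. ∎

The middle condition of (11) is obtained as in [12].

**Lemma 13.** *Let $\mathcal C'$ be a set of edges in a network with $m\le N^{O(1)}$ edges. In $\tilde O(m)$ operations one can find a random subset $Z\subseteq\mathcal C'$ of expected size $\Omega(|\mathcal C'|/\log^3N)$ that satisfies the middle condition of (11) with high probability.*

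*Proof.* Form $Z_0$ by keeping each edge of $\mathcal C'$ independently with probability $q$. Put $o_e=\sum_{f\in Z_0\setminus\{e\}}|\Pi_{ef}|$. Lemma 9 gives
$$\mathbb E\sum_{e\in Z_0}o_e=O(q^2|\mathcal C'|\log^2N).$$

Number the edges in binary, so that each bit splits $Z_0$ into two parts. For each part, Cauchy sketches estimate the sum of $|\Pi_{ef}|$ over $f$ in that part, for all $e$ at once. Adding upper estimates over the parts that do not contain $e$ gives $\hat o_e$ with $o_e\le\hat o_e\le O(\log N)\,o_e$.

Let $Z=\{e\in Z_0:\hat o_e\le1/80\}$. The expected number of rejected edges is $O(q^2|\mathcal C'|\log^3N)$. This is at most $q|\mathcal C'|/2$ when $q$ is a small constant times $\log^{-3}N$. ∎

*Proof of Proposition 3.* Rescale $M_0$ so that $b=1$. We may assume $k/\epsilon^2<m_0$, since otherwise we return $B$. We modify one factor at a time, first the couplings and then the networks. The errors will total at most $\epsilon$, so the current product, still written $B$, always has norm at most $2$.

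*Weights and magnitudes.* Before each modification, put
$$\mathcal B=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix},\qquad\binom\alpha\beta=\sum_{n\ge0}(\mathcal B/4)^n\mathbf1 .$$
These vectors satisfy (8), and their entries lie in $[1,2\sqrt{2k}]$. The series converges geometrically, so $\tilde O(1)$ products give them to negligible error.

No operation below increases the total resistance of a network. Each coupling entry is multiplied only once, by a factor of at most $m_0$. All partial products of (6) therefore keep entries bounded by $N^{O(p)}$, however many rounds are performed. We can thus fix in advance one value $\eta=N^{-O(p)}$ that is small enough for all the uses below.

*Couplings.* Write $B=X^\top M_jY$. Expanding over the nonzero entries $i$ of $M_j$ gives $B=\sum_i\bar x_i\bar y_i^\top$. Here $\bar x_i,\bar y_i\ge0$ are the relevant rows of $X$ and $Y$, each multiplied by the square root of the entry. Our choice of $\eta$ ensures $\eta\sum_i\bar x_i\le\mathbf1$ and $\eta\sum_i\bar y_i\le\mathbf1$. Put
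$$a_i=\eta+\bar x_i^\top\alpha,\quad a_i'=\eta+\bar y_i^\top\beta,\quad x_i=\sqrt{a_i'/a_i}\;\bar x_i,\quad y_i=\sqrt{a_i/a_i'}\;\bar y_i .$$
For any vector $\xi$, the Cauchy–Schwarz inequality and (8) give
$$\sum_i(x_i^\top\xi)^2\le\sum_l\frac{\xi_l^2}{\alpha_l}\sum_ia_i'\,\bar x_i(l)\le\sum_l\frac{\xi_l^2}{\alpha_l}\big(1+(B\beta)_l\big)\le5\|\xi\|^2 .$$
The same holds for the $y_i$. Taking traces, $\sum_i(\|x_i\|^2+\|y_i\|^2)\le10k$.

Let $\epsilon'=\epsilon/(2p+2)$. Using Gaussian sketches, choose probabilities $q_i$ that are at least, and within a constant factor of,
$$\min\big\{1,\ C\epsilon'^{-2}(\|x_i\|^2+\|y_i\|^2)\log N+1/m_0\big\}.$$
Keep entry $i$ independently with probability $q_i$, and divide it by $q_i$. The error is a sum of independent centred matrices, to which only the terms with $q_i<1$ contribute. For these terms,
$$\frac{\|x_i\|\|y_i\|}{q_i}\le\frac{\epsilon'^2}{C\log N},\qquad\sum_i\frac{\|y_i\|^2}{q_i}\,x_ix_i^\top\preceq\frac{5\epsilon'^2}{C\log N}\,I,$$
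and likewise with $x$ and $y$ exchanged. For large $C$, Lemma 8 bounds the error by $\epsilon'$ with high probability. A Chernoff bound shows that $\tilde O(k/\epsilon^2)$ entries remain. Treating all $p+1$ couplings costs error at most $\epsilon/2$.

*Networks.* Write $B=X^\top G_jY$. Call a node a *terminal* if it indexes a nonzero column of $M_{j-1}$ or a nonzero row of $M_j$. There are $n_T=\tilde O(k/\epsilon^2)$ terminals, and $X$ and $Y$ vanish at all other nodes. Put
$$m_*=20\,n_T+Cp^8k\,\epsilon^{-2}\log^{16}N .$$
Let the current network have $m$ edges and $n$ non-ground nodes. While $m>m_*$, perform one of the following rounds.

*Case $n\ge0.8m$.* At most $2m/3$ nodes have degree three or more, and at most $m/20$ are terminals. So at least $m/12$ non-terminal, non-ground nodes have degree at most two. Eliminate them one after another. No degree increases, at least $m/12$ edges disappear, and $B$ is unchanged.

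*Case $n<0.8m$.* Since $\operatorname{tr}\Pi=n$, at least $m/9$ edges have $\Pi_{ee}\le0.9$. Sketching the row norms of $\Pi$ gives a set that contains these edges and on which $\Pi_{ee}\le0.95$.

Compute the potentials $u,u'$ of Lemma 11, and group the edges of this set by powers of two $a,a'$ satisfying (9). There are $O(p^2\log^2N)$ groups, so the largest group $\mathcal C$ has $\Omega(m/(p\log N)^2)$ edges. Taking traces in Lemma 11 gives
$$\sum_{e\in\mathcal C}\big(\|x_e\|^2+\|y_e\|^2\big)\le360k .$$
Sketching then finds a subset $\mathcal C'$, containing at least half of $\mathcal C$, on which
$$\|x_e\|,\|y_e\|\le\delta=O\big(p\log N\sqrt{k/m_*}\big)\le1 .$$
Choose $Z\subseteq\mathcal C'$ by Lemma 13 and halve it. By Lemma 12, $B$ changes by $O(p\log^2N\sqrt{k/m_*})$ with high probability, and $\Omega(m/(p^2\log^5N))$ edges disappear in expectation.

In both cases, the conditional expectation of the edge count shrinks by a factor $1-\Omega(p^{-2}\log^{-5}N)$. By Markov's inequality, the loop stops within $O(p^2\log^6N)$ rounds with high probability. The accumulated error for this network is
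$$O\big(p^3\log^8N\,\sqrt{k/m_*}\big)\le\frac{\epsilon}{2p}$$
when $C$ is large. Treating all $p$ networks adds error at most $\epsilon/2$ and leaves a cascade of size $\tilde O(k/\epsilon^2)$.

There are $\tilde O(1)$ rounds in all, so a union bound covers all failure events. Each round uses $\tilde O(1)$ products with factors of the current cascade and at most one random spanning tree. The size never increases, so the total cost is $\tilde O(m_0+k)$. ∎

## References

[1] V. de Bassompierre, J.-C. Delvenne, L. Jacques. Random wavelet features for graph kernel machines. arXiv:2602.15711, 2026.

[2] A. Smola, R. Kondor. Kernels and regularization on graphs. COLT, 2003.

[3] D. Hammond, P. Vandergheynst, R. Gribonval. Wavelets on graphs via spectral graph theory. *Appl. Comput. Harmon. Anal.*, 2011.

[4] I. Reid, K. Choromanski, E. Berger, A. Weller. General graph random features. ICLR, 2024.

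[5] Z. Frangella, J. Tropp, M. Udell. Randomized Nyström preconditioning. *SIAM J. Matrix Anal. Appl.*, 2023.

[6] D. Spielman, J. Woo. A note on preconditioning by low-stretch spanning trees. arXiv:0903.2816, 2009.

[7] D. Spielman, S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.*, 2014.

[8] R. Kyng, S. Sachdeva. Approximate Gaussian elimination for Laplacians: fast, sparse, and simple. FOCS, 2016.

[9] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. ITCS, 2015.

[10] M. Kapralov, Y. T. Lee, C. Musco, C. Musco, A. Sidford. Single pass spectral sparsification in dynamic streams. FOCS, 2014.

[11] M. Dereziński, C. Musco, J. Yang. Faster linear systems and matrix norm approximation via multi-level sketched preconditioning. SODA, 2025.

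[12] H. Li, A. Schild. Spectral subspace sparsification. FOCS, 2018. arXiv:1810.03224.

[13] A. Schild, S. Rao, N. Srivastava. Localization of electrical flows. SODA, 2018. arXiv:1708.01632.

[14] D. Cheng, Y. Cheng, Y. Liu, R. Peng, S.-H. Teng. Spectral sparsification of random-walk matrix polynomials. arXiv:1502.03496, 2015.

[15] D. Spielman, N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.*, 2011.

[16] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *J. ACM*, 2006.

[17] L. Orecchia, S. Sachdeva, N. Vishnoi. Approximating the exponential, the Lanczos method and an Õ(m)-time spectral algorithm for balanced separator. STOC, 2012.

[18] R. Kyng, P. Zhang. Hardness results for structured linear systems. FOCS, 2017.

[19] Y. T. Lee, A. Sidford. Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems. FOCS, 2013.

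[20] J. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 2011.

[21] N. Anari, K. Liu, S. Oveis Gharan, C. Vinzant, T.-D. Vuong. Log-concave polynomials IV: approximate exchange, tight mixing times, and near-optimal sampling of forests. STOC, 2021. arXiv:2004.07220.
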